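# Distribution-Free Rates in Functional Linear Regression for Functional Response: A Converse to Sparse Basis Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coefficient function with a finite basis expansion can be estimated at the $\sqrt n$-rate, although functional linear regression is ill-posed. We determine which classes of coefficient functions admit this rate, or any other rate satisfying a doubling condition. Rates are in probability, in the $L^2$-norm, and at each fixed coefficient function. We call a rate distribution-free if it holds for all square integrable covariates with injective covariance and all independent, centred, square integrable noise. For every Borel class we give a necessary and sufficient condition for such a rate, and a two-step selection procedure attains it.

The $\sqrt n$-rate is attainable exactly when the class splits into countably many parts, on each of which finitely many rows of the basis expansion determine the rest in a Lipschitz manner. This remains necessary when the covariate law is fixed and known. For scalar response there are only three possibilities: exact recovery, the $\sqrt n$-rate, or no distribution-free rate. For functional response every intermediate polynomial rate occurs.

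Keywords: Functional linear regression, basis selection, $\sqrt n$-consistency, pointwise rates, ill-posed inverse problem

## 1. Introduction

Consider the functional linear model

$$Y(t)=\mu_Y(t)+\int_0^1\alpha(s,t)\,(X(s)-\mu_X(s))\,ds+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

in which the response and the covariate are random elements of $L^2[0,1]$. Recovering $\alpha$ requires inverting the compact covariance operator $\Gamma$ of $X$. The usual rates are slower than $n^{-1/2}$, and they rest on conditions tying $\alpha$ to the eigenvalues and eigenfunctions of $\Gamma$ (Hall and Horowitz, 2007; Cardot and Johannes, 2010; Imaizumi and Kato, 2018).

Han and Shin, following James et al. (2009) and Lee and Park (2012), assume instead that

$$\alpha(s,t)=\sum_{k\in K}\sum_{m\in M}a_k^m\phi_k(s)\psi_m(t)\tag{1.2}$$

for given bases and unknown finite sets $K$ and $M$. They select $K$ and then $M$ by group penalties. Under conditions on the penalty weights and on certain condition numbers, their estimator is $\sqrt n$-consistent at each fixed $\alpha$. Thus the ill-posedness disappears from the rate. This raises the question of which assumptions on $\alpha$ can yield a rate that does not depend on $\Gamma$, and whether any mechanism other than selecting finitely many basis functions can do so.

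In this paper, we answer the question for all Borel classes and all rates satisfying a doubling condition (Theorem 1). For the $\sqrt n$-rate, the class must be a countable union of Lipschitz graphs over finitely many basis functions in $s$ (Theorem 2). For scalar response no other class has any distribution-free rate (Corollary 3), and no other class can be predicted at the $\sqrt n$-rate under all nondegenerate Gaussian covariates (Theorem 4). For classes closed under deleting terms of an orthonormal expansion in $s$, finiteness of $K$ is necessary and sufficient, while finiteness of $M$ is not needed (Corollary 5).

Le Cam (1973) and Birgé (2006) obtain parametric rates in Hellinger distance on finite-dimensional models and their countable unions. Countable decompositions also appear in characterizations of consistent testing and learning (Dembo and Peres, 1994; Benedek and Itai, 1994). The link between Lipschitz stability and determination by finitely many coordinates is known in deterministic problems (Romanov, 2000; Alberti and Santacesaria, 2022). The closest result in form is the trichotomy of Bousquet et al. (2021) for pointwise rates in realizable binary classification. We know of no earlier necessary and sufficient condition for pointwise rates in model (1.1).

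Section 2 defines the condition and the estimator, and Section 3 states the main results. Section 4 gives examples and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Methodology

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. We write $\|\cdot\|$ for the $L^2$-norm on $[0,1]$ or $[0,1]^2$, and $\|\cdot\|_{op}$ for the operator norm. A kernel $\Delta\in L^2([0,1]^2)$ acts by

$$(\Delta v)(s)=\int_0^1\Delta(s,t)v(t)\,dt,\qquad(\Delta^*u)(t)=\int_0^1\Delta(s,t)u(s)\,ds.$$

In a product such as $\Gamma\Delta$, the left factor acts on the variable $s$.

Fix a sequence $\{\phi_k\}$ whose span is dense in $L^2[0,1]$. It need not be orthogonal. Let $P_J$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_J$. Knowing $P_J\alpha$ amounts to knowing the first $J$ *rows* $\alpha^*\phi_1,\dots,\alpha^*\phi_J$.

### 2.1. Selectable classes

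A *rate function* is a continuous non-decreasing $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\omega(2x)\le D\omega(x)$ for some constant $D$. Its rate is $\omega(n^{-1/2})$. This includes all polynomial and logarithmic rates.

The basic quantity is

$$N_J(\Delta)=\sup_{\|v\|\le1}\Big\{\|P_J\Delta v\|-J^{-1}\|\Delta v\|\Big\}.\tag{2.1}$$

It measures how much of $\Delta$ the first $J$ basis functions detect in the best response direction $v$. The subtracted term discounts what a small perturbation of those basis functions could cancel. The map $N_J$ is continuous, and $0\le N_J(\Delta)\le\|P_J\Delta\|_{op}$.

Call $E\subset L^2([0,1]^2)$ an *$\omega$-piece* if, for some $J$ and $C$,

$$\|\alpha-\beta\|\le C\,\omega\big(N_J(\alpha-\beta)\big)\qquad\text{for all }\alpha,\beta\in E.\tag{2.2}$$

A class $\Theta$ is *$\omega$-selectable* if countably many $\omega$-pieces cover it. Call $E$ a *Lipschitz piece* if, for some $J$ and $C$,

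$$\|\alpha-\beta\|\le C\|P_J(\alpha-\beta)\|\qquad\text{for all }\alpha,\beta\in E.\tag{2.3}$$

On such a set, $\alpha$ is a Lipschitz function of its first $J$ rows. Model (1.2) is the special case $\alpha=P_J\alpha$.

Lipschitz pieces are exactly the $\omega$-pieces for $\omega(x)=x$. One direction follows from $N_J(\Delta)\le\|P_J\Delta\|$. For the other, let $\Delta=\alpha-\beta$ satisfy (2.3). Since $P_J\Delta$ has rank at most $J$, we have $\|P_J\Delta\|_{op}\ge\|\Delta\|/(C\sqrt J)$. Hence $N_{J'}(\Delta)\ge\|\Delta\|/(2C\sqrt J)$ whenever $J'\ge\max(J,2C\sqrt J)$.

### 2.2. Two-step procedure

Subsets and closures of $\omega$-pieces are $\omega$-pieces. An $\omega$-selectable class is therefore covered by a sequence $E_1,E_2,\dots$ of non-empty, closed and bounded $\omega$-pieces. Let $\widehat\Gamma$ be the sample covariance operator of $X$, with divisor $n$, and put

$$\widehat C(s,t)=\frac1n\sum_{i=1}^n(X_i-\bar X)(s)\,(Y_i-\bar Y)(t),\qquad d_n(\ell)=\inf_{\beta\in E_\ell}\|\widehat C-\widehat\Gamma\beta\|.$$

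Thus $d_n(\ell)$ is the smallest residual of the least squares normal equations on $E_\ell$.

In the first step, let $\hat\ell$ be the smallest $\ell\le n$ with $d_n(\ell)\le n^{-1/4}$, or $1$ if there is none. In the second step, let $\hat\alpha$ be the first element of a fixed dense sequence in $E_{\hat\ell}$ such that

$$\|\widehat C-\widehat\Gamma\hat\alpha\|\le d_n(\hat\ell)+n^{-1}.\tag{2.4}$$

Selecting the first acceptable model is a classical device. The procedure uses no knowledge of the laws of $X$ and $\epsilon$.

## 3. Theory

We use the following conditions.

(C1) $\mathbb E\|X\|^2<\infty$ and $\Gamma$ is injective.

(C2) $\epsilon$ is independent of $X$, has mean zero and satisfies $\mathbb E\|\epsilon\|^2<\infty$.

(C3) $\Theta\subset L^2([0,1]^2)$ is a Suslin set, that is, a continuous image of a complete separable metric space.

Injectivity in (C1) is the usual identifiability condition. Every Borel set satisfies (C3).

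An estimator *attains* $r_n$ on $\Theta$ if $\|\hat\alpha-\alpha\|=O_p(r_n)$ at every fixed $\alpha\in\Theta$. A positive sequence $r_n\to0$ is a *distribution-free rate* for $\Theta$ if one estimator attains it under all laws satisfying (C1) and (C2).

The orthogonal operators on $L^2[0,1]$ form a Polish space in the strong operator topology (Kechris, 1995, Section 9.B). A subset is *meagre* if it is a countable union of nowhere dense sets.

**Theorem 1.** *Let $\Theta$ satisfy (C3), let $\omega$ be a rate function, and let $X_0$ be any covariate satisfying (C1). The following are equivalent.*

*(a) $\Theta$ is $\omega$-selectable.*

*(b) $\omega(n^{-1/2})$ is a distribution-free rate for $\Theta$.*

*(c) For every $U$ in some non-meagre set of orthogonal operators, and every Gaussian noise satisfying (C2) with $\mathbb E\|\epsilon\|^2=1$, some estimator attains $\omega(n^{-1/2})$ on $\Theta$ when $X=UX_0$. This estimator may depend on the laws of $X$ and $\epsilon$.*

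*Under (a), the two-step estimator attains the rate in (b), and (C3) is not needed for this.*

All the covariates in (c) have the same eigenvalues. The obstruction in Theorem 1 is therefore present even when those eigenvalues are the ones of Brownian motion. Also, (b) does not involve $\{\phi_k\}$, so selectability of $\Theta$ does not depend on the basis.

For the $\sqrt n$-rate, no rotation is needed.

**Theorem 2.** *Let $\Theta$ satisfy (C3), and let $X_0$ be any covariate satisfying (C1). The following are equivalent.*

*(a) Countably many Lipschitz pieces cover $\Theta$.*

*(b) $n^{-1/2}$ is a distribution-free rate for $\Theta$.*

*(c) For $X=X_0$ and every Gaussian noise satisfying (C2) with $\mathbb E\|\epsilon\|^2=1$, some estimator attains $n^{-1/2}$ on $\Theta$.*

Hence the degree of ill-posedness has no bearing on whether the $\sqrt n$-rate is attainable. If (c) holds for one mildly ill-posed design, the rate is attainable for every design satisfying (C1).

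Say that $\Theta$ has *scalar response* if its elements are $a(s)\psi(t)$ for one fixed $\psi$ of unit norm. This is the scalar-on-function model for $\langle Y,\psi\rangle$.

**Corollary 3.** *Let $\Theta$ satisfy (C3) and have scalar response. Exactly one of the following holds.*

*(i) $\Theta$ is countable. Then one estimator satisfies $P(\hat\alpha=\alpha)\to1$ at every $\alpha\in\Theta$, under all laws satisfying (C1) and (C2).*

*(ii) $\Theta$ is uncountable and is covered by countably many Lipschitz pieces. Then $n^{-1/2}$ is a distribution-free rate, and no sequence $r_n=o(n^{-1/2})$ is.*

*(iii) $\Theta$ has no such cover. Fix any $r_n\to0$ and any $X_0$ satisfying (C1). Then, for all orthogonal $U$ outside a meagre set, no estimator attains $r_n$ on $\Theta$ when $X=UX_0$ and the noise is standard normal.*

The conclusions of (i) and (ii) also hold for functional response, with the same proof. Section 4 shows that the conclusion of (iii) does not.

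Prediction error is a weaker loss, but for scalar response the parametric rate requires the same condition.

**Theorem 4.** *Let $\Theta$ satisfy (C3) and have scalar response, with standard normal noise. Countably many Lipschitz pieces cover $\Theta$ if and only if, for every Gaussian covariate satisfying (C1), some estimator has $\|\Gamma^{1/2}(\hat\alpha-\alpha)\|=O_p(n^{-1/2})$ at every $\alpha\in\Theta$.*

The next result is a direct converse to sparse basis selection. It applies to ellipsoids, $\ell_q$-balls and all other classes defined by upper bounds on the sizes of the coefficients.

**Corollary 5.** *Let $\{\phi_k\}$ be an orthonormal basis, and let $\Theta$ be closed under replacing any set of rows by zero. Then $\Theta$ has a distribution-free rate if and only if each $\alpha\in\Theta$ has finitely many non-zero rows. In that case $n^{-1/2}$ is such a rate.*

## 4. Examples

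We first give two kinds of classes that have the $\sqrt n$-rate but need not have the form (1.2).

**Proposition 6.** *Each of the following is covered by countably many Lipschitz pieces.*

*(i) The range of a $C^1$ map $g$ from an open subset of $\mathbb R^d$ into $L^2([0,1]^2)$, provided that $\theta\mapsto\langle g(\theta),b\rangle$ is real analytic for all $b$ in a set with dense span.*

*(ii) The class of all finite-rank kernels with $\alpha(s,t)=\alpha(t,s)$.*

Part (i) requires neither identifiability of $\theta$ nor a nonsingular derivative. It covers continuous tensor-product splines with unknown degrees, numbers of knots and knot positions. Indeed, $\tau\mapsto(s-\tau)_+^j$ is $C^1$ into $L^2$ for $j\ge1$, and its moments are polynomials in $\tau\in(0,1)$. In (ii) the eigenfunctions of $\alpha$ are arbitrary unknown elements of $L^2[0,1]$.

Say that the *best rate* is $n^{-\gamma/2}$ if a rate function $\omega$ gives a distribution-free rate exactly when $x^\gamma=O(\omega(x))$ as $x\to0$.

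**Proposition 7.** *(i) For $\{\mathbf 1(0\le t-s\le\tau):0\le\tau\le1/2\}$, the best rate is $n^{-1/4}$.*

*(ii) For every $\gamma\in(0,1)$ there is a compact class, using only two response functions $\psi_1$ and $\psi_2$, whose best rate is $n^{-\gamma/2}$.*

*(iii) The class $\{\mathbf 1(s\le\tau)\psi(t):0\le\tau\le1\}$ has no distribution-free rate.*

*(iv) Let $g\in L^2[0,1]$ be extended periodically. The class of finite sums $\sum_{k,m}a_k^m g(s-\tau_k)\psi_m(t)$, with free $\tau_k$, has the distribution-free rate $n^{-1/2}$ if $g$ has a square integrable weak derivative on the circle. Otherwise it has none.*

*(v) The range of some $C^\infty$ curve in $L^2([0,1]^2)$ has no distribution-free rate.*

Parts (i) and (iii) are the simplest versions of the historical model (Malfait and Ramsay, 2003) and the truncated model (Hall and Hooker, 2016). In both, the task is to find where $\alpha$ vanishes. Only the first has a rate under every covariate law. Part (v) shows that a smooth finite-dimensional parametrization is not sufficient.

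## 5. Discussion

Theorem 1 shows that, for Suslin classes and doubling rates, every distribution-free rate comes from selecting one of countably many pieces on which finitely many rows determine $\alpha$.

The results are pointwise in $\alpha$, as is the $\sqrt n$-consistency of Han and Shin. They give no uniform risk bounds and no bounds on computing time. The absence of a distribution-free rate does not exclude a rate slower than $n^{-1/2}$ under a particular covariate law. For functional response, the lower bounds use a Gaussian noise chosen to suit the class and the covariate. Prediction is characterized only for scalar response and the $\sqrt n$-rate.

## Appendix: Proofs

### A.1. The two-step estimator

We prove that (a) implies (b) in Theorem 1. We have

$$\widehat C=\widehat\Gamma\alpha+W_n,\qquad W_n(s,t)=n^{-1}\sum_i(X_i-\bar X)(s)\,\epsilon_i(t).$$

By (C2), $\mathbb E\|W_n\|^2\le n^{-1}\operatorname{tr}(\Gamma)\,\mathbb E\|\epsilon\|^2$. The law of large numbers in the space of Hilbert–Schmidt operators gives $\|\widehat\Gamma-\Gamma\|_{op}\to0$ almost surely.

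Fix $J$, and let $\{e_k\}$ be an orthonormal basis of the range of $P_J$. The range of $\Gamma$ is dense, so we can choose $h_k$ with $\Gamma h_k$ arbitrarily close to $e_k$. With close enough choices, the operator $Ru=\sum_k\langle h_k,u\rangle e_k$ satisfies $\|P_J-R\Gamma\|_{op}\le1/(2J)$. With probability tending to one, also $\|P_J-R\widehat\Gamma\|_{op}\le1/J$. By (2.1), for all $\Delta$,

$$N_J(\Delta)\le\|R\|_{op}\|\Gamma\Delta\|,\qquad N_J(\Delta)\le\|R\|_{op}\|\widehat\Gamma\Delta\|,\tag{A.1}$$

where the second inequality holds on that event.

Let $\ell^*$ be the first index with $\alpha\in E_{\ell^*}$. For $\ell<\ell^*$, we claim that $c_\ell=\inf_{\beta\in E_\ell}\|\Gamma(\alpha-\beta)\|$ is positive. Otherwise $\Gamma\beta_i\to\Gamma\alpha$ for some $\beta_i\in E_\ell$. By (2.2) and (A.1), this sequence $\beta_i$ is Cauchy. Its limit lies in $E_\ell$, and equals $\alpha$ because $\Gamma$ is injective. This contradicts $\ell<\ell^*$.

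Since $E_\ell$ is bounded, $d_n(\ell)\to c_\ell$ in probability. Also $d_n(\ell^*)\le\|W_n\|=O_p(n^{-1/2})$. Hence $P(\hat\ell=\ell^*)\to1$. On this event, (2.4) gives $\|\widehat\Gamma(\hat\alpha-\alpha)\|\le2\|W_n\|+n^{-1}$. Applying (2.2) and (A.1) to $E_{\ell^*}$, with probability tending to one,

$$\|\hat\alpha-\alpha\|\le C\,\omega\big(\|R\|_{op}(2\|W_n\|+n^{-1})\big).$$

The doubling condition makes the right side $O_p(\omega(n^{-1/2}))$. ∎

### A.2. Lemmas for the converse

The first lemma is a standard localization argument; see Solecki (1994).

**Lemma A.1.** *If $\Theta$ satisfies (C3) and is not $\omega$-selectable, there are a non-empty complete separable metric space $F$ and a continuous $f:F\to\Theta$ such that $f(O)$ is not an $\omega$-piece for any non-empty open $O\subset F$.*

*Proof.* Write $\Theta=f(Z)$ as in (C3). Let $G$ be the union of all open subsets of $Z$ whose image is $\omega$-selectable. Countably many of them cover $G$, so $f(G)$ is $\omega$-selectable. Hence the closed set $F=Z\setminus G$ is non-empty. If $O'\subset Z$ is open and $f(O'\cap F)$ is an $\omega$-piece, then $f(O')$ is $\omega$-selectable, and so $O'\cap F=\emptyset$. ∎

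For a covariate satisfying (C1), with eigenvalues $\lambda_k$ and an orthonormal eigenbasis $u_k$, define

$$p(\Delta)=\sum_k\lambda_k^{1/2}\|\Delta^*u_k\|.$$

By the Cauchy–Schwarz inequality,

$$\sum_{k>L}\lambda_k^{1/2}\|\Delta^*u_k\|\le\|\Delta\|\Big(\sum_{k>L}\lambda_k\Big)^{1/2},\qquad L\ge0.\tag{A.2}$$

In particular, $p$ is a continuous norm. By a *difference of* a set we mean a difference of two of its elements.

With infinite-dimensional Gaussian noise, nearby coefficient functions can have mutually singular data laws. The next lemma therefore constructs a subclass and the noise together.

**Lemma A.2.** *Let $X$ satisfy (C1), and let $f$ be a continuous map from a non-empty complete metric space $F$ into $\Theta$. Suppose that for every non-empty open $O\subset F$ and every $j$, some difference $\Delta$ of $f(O)$ satisfies $\|\Delta\|>j\,\omega(p(\Delta))$. Then there is a Gaussian noise satisfying (C2), with $\mathbb E\|\epsilon\|^2=1$, under which no estimator attains $\omega(n^{-1/2})$ on $\Theta$. For scalar response it is standard normal noise along $\psi$.*

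*Proof.* The law of $X$ is fixed, so we may centre $X$. We also take $\mu_Y=0$.

*The subclass.* For finite binary words $w$, choose non-empty open sets $O_w\subset F$ recursively so that:

- the closures of $O_{w0}$ and $O_{w1}$ lie in $O_w$;
- both $O_w$ and $f(O_w)$ have diameter at most $4^{-|w|}$;
- every $\Delta=f(y')-f(y)$ with $y\in O_{w0}$ and $y'\in O_{w1}$ satisfies

$$\|\Delta\|>(2D)^{|w|}\,\omega(p(\Delta)).\tag{A.3}$$

The hypothesis supplies one pair $y,y'\in O_w$ satisfying (A.3). By continuity, small neighbourhoods of these points serve as $O_{w0}$ and $O_{w1}$.

Each $x\in\{0,1\}^{\mathbb N}$ determines a unique point in the intersection of the sets $O_w$ over its prefixes $w$. Let $\alpha_x\in\Theta$ be the image of this point. It depends continuously on $x$. Write $\bar0$ for the all-zero sequence, and put

$$\Delta_w=\alpha_{w1\bar0}-\alpha_{w\bar0},\qquad b_w=p(\Delta_w).$$

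Then $\Delta_w$ satisfies (A.3), and $0<b_w\le(\operatorname{tr}\Gamma)^{1/2}4^{-|w|}$. Let $x_w=1$ if $x$ begins with $w1$, and $x_w=0$ otherwise. Telescoping gives $\alpha_x=\alpha_{\bar0}+\sum_wx_w\Delta_w$.

*The noise.* For pairs $(w,k)$ with $\Delta_w^*u_k\ne0$, put

$$v_{wk}=\frac{\Delta_w^*u_k}{\|\Delta_w^*u_k\|},\qquad c_{wk}^2=\frac{\lambda_k^{1/2}\|\Delta_w^*u_k\|}{2\cdot4^{|w|}\,b_w},\qquad\xi_{wk}=\frac{\|\Delta_w^*u_k\|\,\langle X,u_k\rangle}{c_{wk}}.$$

Let $g_{wk}$ be independent standard normal variables, independent of $X$. Set $\epsilon=\sum_{w,k}c_{wk}g_{wk}v_{wk}$, summed in a fixed order. The series converges almost surely, and

$$\mathbb E\|\epsilon\|^2=\sum_{w,k}c_{wk}^2=\tfrac12\sum_w4^{-|w|}=1.$$

For scalar response, every $v_{wk}$ equals $\pm\psi$.

Under $\alpha_x$,

$$Y=\alpha_{\bar0}^*X+\sum_{w,k}c_{wk}\,(g_{wk}+x_w\xi_{wk})\,v_{wk}.$$

The part involving $\xi_{wk}$ converges absolutely almost surely, since the expected sum of the norms of its terms is at most $\sum_wb_w<\infty$. Thus $Y$ is a measurable function of $X$ and the array $(g_{wk}+x_w\xi_{wk})$, and this function does not depend on $x$.

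We have $\mathbb E\sum_k\xi_{wk}^2=2\cdot4^{|w|}b_w^2$. Conditioning on $X$ and applying the data processing inequality, the laws $Q_x$ of $(X,Y)$ satisfy

$$\mathrm{KL}(Q_x,Q_{x'})\le\sum_w(x_w-x'_w)^2\,4^{|w|}b_w^2.\tag{A.4}$$

The right side tends to zero as $x'\to x$. By Pinsker's inequality, $x\mapsto Q_x^n$ is continuous in total variation for each $n$.

*The contradiction.* Suppose that $\hat\alpha_n$ attains $\omega(n^{-1/2})$. Then the sets

$$F_q=\Big\{x:\ Q_x^n\big(\|\hat\alpha_n-\alpha_x\|\le q\,\omega(n^{-1/2})\big)\ge\tfrac34\ \text{ for all }n\ge q\Big\},\qquad q\in\mathbb N,$$

cover $\{0,1\}^{\mathbb N}$. They are closed, because $\alpha_x$ and $Q_x^n$ are continuous in $x$ and the events involve closed balls. By Baire's theorem, some $F_q$ contains all sequences with a certain prefix.

Take a long word $w$ extending this prefix. Put $x=w\bar0$, $x'=w1\bar0$ and $n=\lfloor(8\cdot4^{|w|}b_w^2)^{-1}\rfloor$. For large $|w|$ we have $n\ge q$ and $n^{-1/2}\le2^{|w|+2}b_w$. Only the term $w$ appears in (A.4), so $Q_x^n$ and $Q_{x'}^n$ are within $1/4$ in total variation. The events in the definition of $F_q$ for $x$ and $x'$ therefore intersect. Hence

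$$\|\Delta_w\|\le2q\,\omega(n^{-1/2})\le2qD^{|w|+2}\omega(b_w).$$

This contradicts (A.3) for large $|w|$. ∎

Now let $(\lambda_k,e_k)$ be the eigenpairs of $X_0$. The norm $p$ for the covariate $UX_0$ is

$$p_U(\Delta)=\sum_k\lambda_k^{1/2}\|\Delta^*Ue_k\|.$$

By (A.2), it is continuous in $U$. The following lemma explains the form of (2.1).

**Lemma A.3.** *For every non-empty open set $\mathcal U$ of orthogonal operators, there are $J$ and $C$ such that $\inf_{U\in\mathcal U}p_U(\Delta)\le CN_J(\Delta)$ for all $\Delta$.*

*Proof.* The set $\mathcal U$ contains $\{U:\|Ue_k-u_k\|<\eta\text{ for }k\le L\}$ for some $\eta>0$ and orthonormal $u_1,\dots,u_L$. For every $v$,

$$\langle\Delta^*P_Ju_k,v\rangle\le\|P_J\Delta v\|\le J^{-1}\|\Delta v\|+N_J(\Delta)\|v\|.$$

The right side is the support function of the weakly compact convex set

$$\{\Delta^*g+h:\ \|g\|\le J^{-1},\ \|h\|\le N_J(\Delta)\}.$$

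So $\Delta^*P_Ju_k$ belongs to this set, say with $g=g_k$. The vector $u_k'=P_Ju_k-g_k$ satisfies

$$\|\Delta^*u_k'\|\le N_J(\Delta),\qquad\|u_k'-u_k\|\le\|P_Ju_k-u_k\|+J^{-1}.$$

The second bound tends to zero as $J\to\infty$, uniformly in $\Delta$. The Gram–Schmidt coefficient matrix of $u_1',\dots,u_L'$ then tends to the identity. We can thus fix $J$, independent of $\Delta$, so that the orthonormalized vectors satisfy $\|\tilde u_k-u_k\|<\eta$ and $\|\Delta^*\tilde u_k\|\le2N_J(\Delta)$.

Let $z_1,z_2,\dots$ be an orthonormal basis of their orthogonal complement. Then $\Delta^*z_i\to0$. Choose $L'>L$ large. Take $\tilde u_{L+1},\dots,\tilde u_{L'}$ to be vectors $z_i$ of very large index, and list the remaining $z_i$ as $\tilde u_k$, $k>L'$. By (A.2), these choices make $\sum_{k>L}\lambda_k^{1/2}\|\Delta^*\tilde u_k\|$ arbitrarily small. The operator defined by $Ue_k=\tilde u_k$ lies in $\mathcal U$. The claim follows with $C=2\sum_{k\le L}\lambda_k^{1/2}$. ∎

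### A.3. Proofs of the main results

*Proof of Theorem 1.* Section A.1 shows that (a) implies (b). By Baire's theorem the whole orthogonal group is non-meagre, so (b) implies (c).

Suppose that (a) fails, and take $F$ and $f$ from Lemma A.1. For $O$ in a countable base of non-empty open subsets of $F$, and $j\in\mathbb N$, let

$$\mathcal U(O,j)=\{U:\ \|\Delta\|>j\,\omega(p_U(\Delta))\text{ for some difference }\Delta\text{ of }f(O)\}.$$

This set is open. To see that it is dense, take a non-empty open $\mathcal U$, with $J$ and $C$ as in Lemma A.3. Since $f(O)$ is not an $\omega$-piece and $\omega$ is doubling, some difference of $f(O)$ satisfies $\|\Delta\|>j\,\omega(CN_J(\Delta))$. By Lemma A.3 and the continuity of $\omega$, some $U\in\mathcal U$ lies in $\mathcal U(O,j)$.

The intersection of all the sets $\mathcal U(O,j)$ therefore has meagre complement. Lemma A.2 applies to $X=UX_0$ for each $U$ in this intersection, so (c) fails. ∎

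*Proof of Theorem 2.* By Theorem 1 and Section 2.1, (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails, and apply Lemma A.1 with $\omega(x)=x$. For every $J$ and every non-empty open $O$, the set $f(O)$ has non-zero differences with $\|P_J\Delta\|/\|\Delta\|$ arbitrarily small. For the covariate $X_0$, (A.2) gives

$$p(\Delta)\le\sum_{k\le L}\lambda_k^{1/2}\big(\|P_J\Delta\|+\|e_k-P_Je_k\|\,\|\Delta\|\big)+\|\Delta\|\Big(\sum_{k>L}\lambda_k\Big)^{1/2}.$$

Choosing $L$, then $J$, then $\Delta$ makes $p(\Delta)/\|\Delta\|$ arbitrarily small. Lemma A.2 shows that (c) fails. ∎

We will use the fact that every positive sequence $r_n\to0$ satisfies $r_n\le\omega_r(n^{-1/2})$ for the rate function

$$\omega_r(x)=\sup_n\,r_n\min(1,x\sqrt n).\tag{A.5}$$

*Proof of Corollary 3.* For (i), use singletons as pieces in Section A.1.

For (ii), the upper bound is Theorem 2. Suppose that some $r_n=o(n^{-1/2})$ is distribution-free. Let $\omega_0$ be the function (A.5) for the sequence $\sqrt n\,r_n$. By Theorem 1, $\Theta$ is selectable for the rate function $x\omega_0(x)$. On each piece, non-zero differences satisfy $1\le C\omega_0(\|\Delta\|)$, so their norms are bounded away from zero. By separability each piece is countable, a contradiction.

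For (iii), scalar response gives

$$N_J(\Delta)=\big(\|P_J\Delta\|-J^{-1}\|\Delta\|\big)_+.\tag{A.6}$$

On an $\omega$-piece contained in $\Theta$, every non-zero difference has $N_J(\Delta)>0$, and hence $\|\Delta\|\le J\|P_J\Delta\|$. Every such piece is thus a Lipschitz piece, whatever $\omega$ is. It follows that $\Theta$ is not $\omega_r$-selectable. The proof of Theorem 1 and the last assertion of Lemma A.2 give the claim. ∎

*Proof of Theorem 4.* A cover gives the prediction rate by Theorem 2. Suppose that there is no cover. Identify $a(s)\psi(t)$ with $a$, and take $F$ and $f$ from Lemma A.1 with $\omega(x)=x$. Write $\Pi_V$ for the projection onto a subspace $V$. If $V$ is finite-dimensional, then $\|\Pi_V(I-P_J)\|_{op}\to0$. So each $f(O)$ has normalized differences $u$ with $\|\Pi_Vu\|$ arbitrarily small.

*Step 1.* We claim that, for all non-empty open $O$, all $J$ and $N$, and all $\eta>0$, there are affinely independent points $f(y_1),\dots,f(y_N)$ with $y_i\in O$ whose differences span a space $V$ with $\|P_J\Pi_V\|_{op}<\eta$.

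This is trivial for $N=1$. Given $N$ such points, choose sequences $y',y''\to y_N$ in $O$ for which the normalized difference $u$ of $f(y'')$ and $f(y')$ satisfies $\Pi_Vu\to0$ and $P_Ju\to0$. Replace $y_N$ by $y'$. The resulting space $V'$ satisfies $\Pi_{V'}\to\Pi_V$ in operator norm. Adding $y''$ then eventually raises the dimension by one, and the new projection is $\Pi_V+u\otimes u+o(1)$. The strict inequality therefore persists for the $N+1$ points.

*Step 2.* Let $\mathcal A(O,N)$ be the set of Hilbert–Schmidt operators $A$ on $L^2[0,1]$ for which some $a_1,\dots,a_N\in f(O)$ and $\delta\in(0,1)$ satisfy

$$\delta<\|A(a_i-a_j)\|<2\delta,\qquad i\ne j.\tag{A.7}$$

This set is open. For density it suffices to approximate operators with $A_0=A_0P_J$. Take the points of Step 1, and an operator $B=B\Pi_V$ that sends them to the vertices of a regular simplex with unit edges. Then $A=A_0(I-\Pi_V)+cB$ satisfies (A.7) for small $c>0$. Its Hilbert–Schmidt distance from $A_0$ is at most $\eta\|A_0\|_{HS}+c\|B\|_{HS}$.

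The sets $\{A:\operatorname{dist}(\phi_k,\operatorname{ran}A^*)<1/j\}$ are also open. They are dense, because for an orthonormal sequence $z_i$ the operator $A^*+c\langle z_i,\cdot\rangle\phi_k$ sends $z_i/c$ to a vector tending to $\phi_k$. An operator in all these sets is injective. Baire's theorem now gives an injective $A$ that lies in $\mathcal A(O,N)$ for all $N$ and all $O$ in a countable base.

*Step 3.* Let $X$ be centred Gaussian with $\Gamma=A^*A$. The Kullback–Leibler divergence between the laws under $a$ and $a'$ is $\|A(a-a')\|^2/2$ per observation.

Suppose that an estimator has the stated prediction rate. The closed-set argument of Lemma A.2, applied on $F$, gives $q$ and a basic open set $O$ such that

$$P\big(\|A(\hat a-a)\|\le qn^{-1/2}\big)\ge\tfrac34\qquad\text{for all }a\in f(O)\text{ and }n\ge q.$$

Take $N$ points as in (A.7), and let $n=\lceil4q^2/\delta^2\rceil$. The corresponding $N$ events are disjoint. The pairwise divergences for $n$ observations are at most $2n\delta^2\le8q^2+2$. Fano's inequality gives

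$$\tfrac34\le\frac{8q^2+2+\log2}{\log N},$$

which fails for large $N$. ∎

*Proof of Corollary 5.* If each element has finitely many non-zero rows, the Lipschitz pieces $\{\alpha=P_J\alpha\}$ cover $\Theta$.

Otherwise, take $\alpha\in\Theta$ with infinitely many non-zero rows. For $S\subset\mathbb N$, let $\alpha_S\in\Theta$ retain only the rows in $S$. The map $S\mapsto\alpha_S$ is continuous on $\{0,1\}^{\mathbb N}$, so its range is compact. If $\Theta$ had a distribution-free rate, Theorem 1 and (A.5) would cover this range by countably many closed $\omega$-pieces.

By Baire's theorem, one piece contains all $\alpha_S$ for which membership in $S$ of finitely many indices is prescribed. Two of these elements differ only in a single non-zero row beyond the index $J$ of that piece. Their difference is non-zero and has $N_J(\Delta)=0$, contradicting (2.2). ∎

### A.4. Proofs for the examples

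*Proof of Proposition 6.* (i) We use induction on $d$, the case $d=0$ being trivial. We may assume that the domain is connected. Let $r$ be the largest rank of the derivative $g'$. If $r=0$, then $g$ is constant. Otherwise there are $b_1,\dots,b_r$ in the given set such that some $r\times r$ minor $h$ of the Jacobian of

$$y(\theta)=(\langle g(\theta),b_i\rangle)_{i\le r}$$

is not identically zero. The function $h$ is real analytic.

Near a point where $h\ne0$, complete $y$ to local coordinates $(y,z)$. The kernel of $g'$ is contained in that of $y'$, and both have dimension $d-r$. Hence $g$ is locally a $C^1$ function of $y$ alone. On a small neighbourhood, differences of its values satisfy

$$\|\Delta\|\le C\max_i|\langle\Delta,b_i\rangle|\le C\max_i\big(\|b_i\|\,\|P_J\Delta\|+\|b_i-P_Jb_i\|\,\|\Delta\|\big).$$

For large $J$ this gives (2.3). Countably many such neighbourhoods cover $\{h\ne0\}$.

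At each zero of $h$, some partial derivative of $h$, possibly of order zero, vanishes and has non-zero gradient. By the implicit function theorem, $\{h=0\}$ is covered by countably many real analytic images of open subsets of $\mathbb R^{d-1}$. The induction hypothesis applies to the composition of $g$ with each of these maps.

(ii) Put $P=P_J$ and $Q=I-P$. Let $E_J$ consist of the symmetric finite-rank kernels on whose range $\|Qu\|\le\|Pu\|$. These sets cover the class. For $\alpha\in E_J$ there is a contraction $T_\alpha$ with $Q\alpha=T_\alpha P\alpha$. If $\alpha,\beta\in E_J$ and $\Delta=\alpha-\beta$, symmetry of $\beta$ gives

$$(Q-T_\alpha P)\,\Delta\,(Q-PT_\beta^*)=0.$$

Also $\|Q\Delta P\|=\|P\Delta Q\|\le\|P\Delta\|$. Expanding the product yields $\|Q\Delta Q\|\le3\|P\Delta\|$, and so $\|\Delta\|\le5\|P\Delta\|$. ∎

*Proof of Proposition 7.* Use the trigonometric basis, with $\phi_1=1$. For a continuous family $\alpha_\tau$ indexed by a compact interval, write $\Delta=\alpha_{\tau+h}-\alpha_\tau$ with $h>0$. If the family is $\omega$-selectable, Baire's theorem shows that one closed piece contains the image of a subinterval. Theorem 1 and (A.5) then give two rules.

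- If $\|\Delta\|\asymp h^\gamma$, and $N_J(\Delta)\asymp h$ for each large $J$, then the best rate is $n^{-\gamma/2}$. Here we use that $N_J$ increases with $J$.
- If for each $J$ and all small $h$ we have $\Delta\ne0$ and $N_J(\Delta)=0$, then there is no distribution-free rate.

(i) Here $h/2\le\|\Delta\|^2\le h$, and $N_J(\Delta)\le\|\Delta\|_{op}\le h$ by Young's inequality. For $v=1$, the function $\Delta v$ takes values in $[0,h]$ and has integral at least $h/2$. Hence $N_J(\Delta)\ge h/4$ for $J\ge4$, and the first rule applies.

(ii) Let $g(s)=\sum_{k\ge1}k^{-1/2-\gamma}\sqrt2\cos(2\pi ks)$. For orthonormal $\psi_1,\psi_2$ and $0\le\tau\le1/2$, put $\alpha_\tau=g(s-\tau)\psi_1(t)+\tau\psi_2(t)$. Then

$$\|\Delta\|^2=h^2+4\sum_{k\ge1}k^{-1-2\gamma}\sin^2(\pi kh)\asymp h^{2\gamma}.$$

Taking $v=\psi_2$ gives $N_J(\Delta)\ge h/2$ for $J\ge2$, while $N_J(\Delta)\le\|P_J\Delta\|\le C_Jh$. The first rule applies.

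(iii) We have $\|\Delta\|=h^{1/2}$ and $\|P_J\Delta\|\le C_Jh$. By (A.6), the second rule applies.

(iv) If $g'\in L^2$, translation of $g$ is a $C^1$ map into $L^2$ whose Fourier coefficients are real analytic. Apply Proposition 6(i) to each number of terms. Otherwise, Fatou's lemma applied to the Fourier series gives $\|g(\cdot-h)-g\|/h\to\infty$. For the subfamily $g(s-\tau)\psi_1(t)$ we still have $\|P_J\Delta\|\le C_Jh$, so (A.6) and the second rule apply.

(v) Let $\chi_k$ be a smooth compactly supported function that equals half the $k$th ternary digit on the middle-third Cantor set. Choose $\delta_k>0$ so small that the series $\sum_k\delta_k\chi_k(\theta)\phi_k(s)\psi(t)$ and all its derivatives in $\theta$ converge uniformly in $L^2$. The range of this curve contains every kernel obtained by deleting rows of $\sum_k\delta_k\phi_k(s)\psi(t)$. Apply Corollary 5 to that subclass. ∎

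## References

ALBERTI, G. S. and SANTACESARIA, M. (2022). Infinite-dimensional inverse problems with finite measurements. *Archive for Rational Mechanics and Analysis*, **243** 1–31.

BENEDEK, G. M. and ITAI, A. (1994). Nonuniform learnability. *Journal of Computer and System Sciences*, **48** 311–323.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42** 273–325.

BOUSQUET, O., HANNEKE, S., MORAN, S., VAN HANDEL, R. and YEHUDAYOFF, A. (2021). A theory of universal learning. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

CARDOT, H. and JOHANNES, J. (2010). Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis*, **101** 395–408.

DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *The Annals of Statistics*, **22** 106–117.

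HALL, P. and HOOKER, G. (2016). Truncated linear models for functional data. *Journal of the Royal Statistical Society: Series B*, **78** 637–653.

HALL, P. and HOROWITZ, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, **35** 70–91.

HAN, K. and SHIN, H. Functional linear regression for functional response via sparse basis selection.

IMAIZUMI, M. and KATO, K. (2018). PCA-based estimation for functional linear regression with functional responses. *Journal of Multivariate Analysis*, **163** 15–36.

JAMES, G. M., WANG, J. and ZHU, J. (2009). Functional linear regression that's interpretable. *The Annals of Statistics*, **37** 2083–2108.

KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, **1** 38–53.

LEE, E. R. and PARK, B. U. (2012). Sparse estimation in functional linear regression. *Journal of Multivariate Analysis*, **105** 1–17.

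MALFAIT, N. and RAMSAY, J. O. (2003). The historical functional linear model. *Canadian Journal of Statistics*, **31** 115–128.

ROMANOV, A. V. (2000). Finite-dimensional limiting dynamics for dissipative parabolic equations. *Sbornik: Mathematics*, **191** 415–429.

SOLECKI, S. (1994). Covering analytic sets by families of closed sets. *Journal of Symbolic Logic*, **59** 1022–1031.
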